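# Cascade: A Factor-Two Formula for the Cost of Stragglers in Any Asynchronous Pipeline

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous training systems accept stale data in order to wait less for stragglers. Two obstacles make the saving hard to predict: 1) delays spread along an arbitrary dependency graph, and 2) they occur on many time scales at once. This paper presents Cascade, an explicit deterministic formula for the expected running time of a pipeline with independent random task times.

The main idea is to give each scale of delay its own temperature. One matrix inversion per scale yields a number $F$ such that the expected running time lies between $F$ and $2F$. This holds on *every* task graph when each task time is a constant plus a mixture of exponentials, a class that includes the Pareto laws. The formula extends, with absolute constants, to all delays with decreasing hazard rate. For heavy-tailed Weibull and lognormal delays it is asymptotically exact once waiting dominates. For light tails we also find the sharp law of bounded staleness: as the spectral radius $\rho$ of the graph grows, the waiting time under staleness $S$ depends only on $(\log\rho)/(S+1)$.

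## 1 Introduction

Dorylus [1] trains graph neural networks (GNNs) by running many small tasks on serverless threads. Some of these threads are slow, so the system lets fast vertex intervals run a bounded number of epochs ahead. Its authors give a convergence theorem for this scheme and measure its speed for two staleness values. The question behind the design remains: *how much time does a pipeline lose to stragglers, and how much does staleness recover?*

The running time is the weight of a heaviest chain of dependent tasks. Existing theory estimates it in two main ways, and neither fits GNN training:

- Counting paths gives an upper bound on any graph [2, 3]. It needs exponential moments, and it is one-sided.
- Multiscale geometry handles heavy tails, and recently gave the correct order of growth on lattices [4, 5]. A partitioned social or product graph has no such geometry.

***Cascade.*** The *first* challenge is to combine scales. A critical path takes long detours for rare, long delays and short detours for frequent, short ones, and these detours compete. Cascade keeps one number for each pair of tasks and adds the scales from shortest to longest. At each scale it takes a soft maximum over chains, at a temperature equal to that scale.

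The *second* challenge is to show that the result is attained. We prove that exponential delays pay out a soft maximum in full. Nothing is lost from one scale to the next, so the error does not grow with the number of scales.

***Results.***

- Cascade is within a factor **2** of the expected running time on every task graph, even if every task has a different mixture law (Theorem 1). To our knowledge, no deterministic polynomial-time constant-factor estimate was known, even for exponential tasks with unequal means.
- It extends to all decreasing hazard rates. If the tail also decays rapidly, it becomes asymptotically exact (Theorem 2).
- For light tails and large spectral radius, we determine the waiting time under bounded staleness up to a factor $1+o(1)$ (Theorem 3).
- For Pareto tails of index $\alpha$, staleness $S$ gives a speedup of order $(S+1)^{1-1/\alpha}$ on every graph, until computation dominates (Proposition 1).

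**Key Takeaway.** Under light tails, one eigenvalue of the graph sets the cost of stragglers. Under heavy tails, matrix products and entrywise operations still determine it within a constant.

## 2 Background

***Task Graphs.*** A pipeline is a finite set $W$ of tasks with a strict partial order $\prec$. The task times $X_w\ge0$ are independent and have finite means. If every task starts as soon as its predecessors finish, the running time is
$$T=T[X]=\max_{\text{chains }A}\ \sum_{w\in A}X_w .$$
Let $H$ be the largest number of tasks in a chain. We adjoin a least element $\bot$ and a greatest element $\top$, and write $I(x,y)=\{w:x\prec w\prec y\}$.

The map $T[\cdot]$ is monotone, convex and positively homogeneous. In particular, $\mathbb ET$ is monotone in the stochastic order $\le_{st}$ of each task time. Let $Y^{(\varepsilon)}$ denote $Y$ multiplied by an independent Bernoulli($\varepsilon$) variable. For $a,Y\ge0$, Jensen's inequality gives
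$$\mathbb ET[a+Y^{(\varepsilon)}]\ \ge\ \mathbb ET[a+\varepsilon Y]\ \ge\ \varepsilon\,\mathbb ET[a+Y].\tag{1}$$

***Task Times.*** Our basic model is
$$X_w=a_w+M_w\xi_w.\tag{2}$$
Here $a_w\ge0$ is fixed, $M_w\ge0$ is a random *scale* with any law, and $\xi_w$ is an independent exponential of mean one. By Bernstein's theorem, this covers every delay with a completely monotone tail, including Weibull laws of shape at most one. Taking $a_w=1$ and $1/M_w\sim\mathrm{Gamma}(\alpha,1)$ gives the Pareto law $\mathbb P(X_w>t)=t^{-\alpha}$, $t\ge1$. Such mixtures are a standard model of long-tailed latency [6].

***Bounded Staleness.*** Let $G$ be a connected graph on $n\ge2$ workers, such as the vertex intervals of a GNN. Let $\rho$ be the spectral radius of its adjacency matrix $A_G$. Worker $v$ runs task $(v,t)$ in step $t\ge1$. This task waits for

- its own task $(v,t-1)$;
- $(u,t-1-S)$ for each neighbor $u$, as at `Gather`;
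- $(u,t-1-S')$ for every other worker $u$, as at a weight update.

Setting $S'=\infty$ removes the last rule. In this model all times are copies of one variable $X$ with mean $\mu$. Let $T_N$ be the running time of $N$ steps. By subadditivity, the *time per step* is
$$\lambda=\lim_N \mathbb ET_N/N=\inf_N \mathbb ET_N/N .$$

## 3 Design Overview

Suppose first that the positive values of the scales are $m_1<\dots<m_K$, and put $p_k(w)=\mathbb P(M_w=m_k)$. For a set $A$, write $a(A)=\sum_{w\in A}a_w$ and $p_k(A)=\prod_{w\in A}p_k(w)$.

For $x\prec y$, let $F_0(x,y)$ be the largest $a(A)$ over chains $A\subseteq I(x,y)$. The empty chain is always allowed. Given a chain $A=\{w_1\prec\dots\prec w_r\}$ in $I(x,y)$, set $w_0=x$, $w_{r+1}=y$ and
$$g_k^{xy}(A)=a(A)+\sum_{i=0}^{r}F_{k-1}(w_i,w_{i+1}).$$
This is the value, at the shorter scales, of being forced through $A$. Scale $k$ is added by the rule
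$$F_k(x,y)=m_k\log\sum_{\text{chains }A\subseteq I(x,y)}p_k(A)\,e^{g_k^{xy}(A)/m_k}.\tag{R1}$$
The output is $F=F_K(\bot,\top)$.

The sum in R1 may have exponentially many terms, but it is a matrix resolvent. Let $B_k(x,y)=e^{F_{k-1}(x,y)/m_k}$ if $x\prec y$, and zero otherwise. Let $P_k$ be diagonal with entries $p_k(w)e^{a_w/m_k}$, and zero at $\bot,\top$. Since $P_kB_k$ is nilpotent,
$$e^{F_k(x,y)/m_k}=\big[B_k(\mathrm{Id}-P_kB_k)^{-1}\big](x,y).\tag{R2}$$
Thus Cascade alternates a triangular inversion with an entrywise power $m_k/m_{k+1}$. It uses $O(K|W|^3)$ arithmetic operations, exponentials and logarithms.

If the scales take infinitely many values, replace $M_w$ by $\min\{i,2^{-i}\lfloor2^iM_w\rfloor\}$ and let $F$ be the upper limit as $i\to\infty$.

## 4 Accuracy Guarantee

**Theorem 1.** *For every task graph and all independent task times of the form (2),*
$$F\ \le\ \mathbb ET\ \le\ 2F.$$
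*More generally, $\mathbb ET[a+(M\xi)^{(\varepsilon)}]\le(1+\varepsilon)F$ for $0<\varepsilon\le1$.*

All proofs of numbered results are in Appendix A. For identical exponential times, $F$ is proportional to the logarithm of the number of chains. Theorem 1 is then essentially the estimate of Barvinok and Samorodnitsky [7], and our one-scale lemma adapts their argument (see also [8]). Our proof goes further in two respects: (1) it nests any number of random scales with no accumulating loss, and (2) it factors the result over intervals of the order, which gives R2.

The formula also applies beyond mixtures. Let $X_w=a_w+Y_w$, where $Q_w(t)=\mathbb P(Y_w>t)$ is positive and log-convex on $[0,\infty)$. This means that the hazard rate is nonincreasing. Compute $F$ from the scales defined by
$$\mathbb P(M_w\ge m)=\inf_{t\ge0}e^{t/m}Q_w(t),\qquad m>0.\tag{3}$$

**Theorem 2.** *(i) For every task graph, $F/4\le\mathbb ET\le2F$.*

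*(ii) Suppose that all $Q_w$ equal one function $Q$, and that $Q(ct)/Q(t)\to0$ as $t\to\infty$ for every $c>1$. For each $\varepsilon\in(0,1]$ there is $t_0=t_0(\varepsilon,Q)$ such that, on every task graph,*
$$F\le(1+\varepsilon)^2(\mathbb ET+t_0H),\qquad \mathbb ET\le(1+\varepsilon)^2(F+t_0H).$$
*In particular, $F/\mathbb ET\to1$ along any sequence of task graphs with $\mathbb ET/H\to\infty$.*

Part (ii) covers Weibull laws of shape at most one. A lognormal tail is log-convex beyond some $t_1$. Applying the theorem to $(Y_w-t_1)_+$ changes $T$ by at most $t_1H$, so the conclusion of (ii) holds there too.

## 5 Bounded Asynchrony

### 5.1 Time per Step on Any Graph

In this subsection $X$ has the form (2). Let $F^{[N]}$ be the output of Cascade on $N$ steps, and let $D=(S+1)\operatorname{diam}G$.

**Corollary 1.** *For every $N$, $\ F^{[N]}/(N+D)\le\lambda\le2F^{[N]}/N$.*

The formula also limits which features of a graph can matter. The two-dimensional Weisfeiler–Leman test (2-WL) [9] colors each ordered pair of vertices as equal, adjacent or other. It then repeatedly refines the color $c(u,v)$ by the multiset of pairs $(c(u,w),c(w,v))$. Two graphs are *2-WL equivalent* if they end with the same multiset of colors.

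**Corollary 2.** *For the same $S$, $S'$ and $X$, the times per step of two 2-WL equivalent graphs differ by a factor of at most two.*

### 5.2 Light Tails

A factor of two cannot resolve a small waiting time. Under light tails we can determine the waiting time $\lambda-\mu$ itself. Define
$$\Lambda(\theta)=\log\mathbb Ee^{\theta X},\qquad \vartheta(z)=\sup\{\theta:\Lambda(\theta)\le z\},\qquad \psi(z)=z/\vartheta(z).$$

**Theorem 3.** *Suppose that $X\ge0$ is not constant and that $\Lambda(\theta)<\infty$ for some $\theta>0$. Take any sequence of connected graphs and staleness bounds with $\rho\to\infty$, and put*
$$z=\max\Big\{\frac{\log\rho}{S+1},\ \frac{\log(n-1)}{S'+1}\Big\}.$$
*Assume that either (1) $z$ stays bounded, or (2) $-t^{-1}\log\mathbb P(X>t)$ has a limit $\theta_0\in(0,\infty)$. Then*
$$\lambda-\mu=(1+o(1))\,(\psi(z)-\mu).$$

The graphs need not be regular or expanding, and $X$ need not be a mixture. For exponential tasks of mean one, $\psi(z)=z/(1-e^{-z})$. The theorem has three consequences for design.

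First, returns diminish. For small $z$ the waiting time is asymptotic to $\sigma^2z/(2\mu)$, where $\sigma^2=\operatorname{Var}X$. Doubling both bounds only halves it.

Second, hubs cost less than their degree suggests. Under the neighbor rule, a star with $\Delta$ leaves behaves like a $\sqrt\Delta$-regular graph.

Third, only the tighter of the two synchronization points matters to first order. The global bound is free once $S'+1\ge(S+1)\log(n-1)/\log\rho$. Dorylus measures staleness against the slowest interval in the whole system. In this model, a bound among neighbors reaches the same speed with a window that is shorter by the factor $\log(n-1)/\log\rho$.

### 5.3 Power-Law Tails

Let $S'=\infty$, and write $\lambda_S$ to show the dependence on $S$.

**Proposition 1.** *Suppose that $\mathbb P(X>t)=t^{-\alpha}$ for $t\ge1$, where $\alpha>1$. On every connected graph, up to constants depending only on $\alpha$,*
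$$\lambda_S\asymp1+(S+1)^{1/\alpha-1}\lambda_0 .$$

## 6 Thread Management

***Number of Threads.*** Suppose that $\nu$ identical threads are available and that none idles while a task is ready. Graham's bound [10] puts the running time between $\max\{T,\sum_wX_w/\nu\}$ and $T+\sum_wX_w/\nu$. For times of the form (2), its mean therefore lies between $U/3$ and $U$, where $U=2F+\sum_w\mathbb EX_w/\nu$. Threads beyond $\sum_w\mathbb EX_w/F$ can gain at most a factor of three.

***Provisioning.*** For fixed $m_1,\dots,m_K$, the number $F$ is convex in the variables $a_w$ and $\log p_k(w)$. Indeed, it is built from sums, maxima and log-sum-exp. Minimizing $F$ over a convex budget set in these variables minimizes $\mathbb ET$ within a factor of two.

***Timeouts.*** Suppose that a task is relaunched independently whenever it exceeds a timeout $t_*$, which happens with probability $q\in(0,1)$. Its total time has tail exponent $\theta_0=\log(1/q)/t_*$. Theorem 3 then applies whatever the original latency law.

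## 7 Evaluation

We report no measurements. The table compares Cascade with known answers when every task is exponential with mean one.

| Task graph | $F$ | $\mathbb ET$ | Limit of $\mathbb ET/F$ |
|---|---|---|---|
| $N$ parallel tasks | $\log(N+1)$ | $1+\frac12+\dots+\frac1N$ | 1 |
| $N$ serial tasks | $N\log2$ | $N$ | 1.44 |
| $N\times N$ grid | $\sim2N\log(2+\sqrt2)$ | $\sim4N$ [11] | 1.63 |

***Limitations.*** All results assume independent task times. Theorem 3 is asymptotic, and we give no rate. We do not obtain a constant-factor formula for completely arbitrary laws, such as two-point laws on a general task graph.

## 8 Related Work

### 8.1 Synchronization with Random Task Times

Upper bounds on cycle times by exponential moments and spectral radii are classical [2, 3]. The upper half of Theorem 3 follows that method, with a coarse-graining step that makes it uniform in $S$. Rajsbaum and Sidi [12] showed that synchronized networks with exponential tasks slow down logarithmically with the degree. Theorem 3 supplies a matching lower bound, with the leading constant, for irregular graphs and general staleness.

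For regularly varying times, Zeng, Tan and Xia [13] give one necessary and one sufficient condition for throughput to stay positive as a network grows. Corollary 1 instead estimates the throughput of each finite network.

### 8.2 Longest Paths

Martin [14] gave a sufficient condition for linear growth of last passage times on lattices. Ganguly, Ginsburg and Nam [15] showed that a second moment does not suffice in the plane. Baslingker, Spivak and Virág [4, 5] found the exact condition, and the order $N(\log N)^{3/4}$ for planar inverse-square tails. Their results allow irregular laws and are more explicit than ours, but concern lattices. Reese and Sethuraman [16] study growth on general partial orders.

For general project networks, exact evaluation is #P-hard with discrete task times [17]. The exact method for exponential times uses a Markov chain that can have exponentially many states [18]. Simulation can estimate a given instance, but it does not give structural statements such as Corollary 2.

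### 8.3 Suprema of Random Processes

Talagrand [19] characterized suprema of exponential processes by chaining. Park and Pham [20] characterized suprema of positive selector processes by covers. Applied here, both involve an optimization over an exponentially large family of paths. Nested soft maxima come from hierarchical spin glasses [21], where the index set is a tree. Theorem 1 shows that nesting by delay scale is accurate on an arbitrary partial order.

## 9 Conclusion

Cascade determines the expected running time of any pipeline within a factor of two, for a class of delays that runs from exponential to Pareto. Under light tails, the cost of bounded staleness follows a sharp spectral law. A comparable formula for arbitrary delay laws remains open.

## A Full Proof

### A.1 Proof of Theorem 1

By monotone convergence, it suffices to treat finitely many scales. We proceed in three steps:

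1. Lemma 1: forcing a chain through one more task cannot raise its value.
2. Lemma 2: one scale of exponential delays pays out the soft maximum.
3. Theorem 1: both bounds pass from each scale to the next.

**Lemma 1.** *If $x\prec w\prec y$, then $F_k(x,y)\ge F_k(x,w)+a_w+F_k(w,y)$. Hence $g_{k+1}^{xy}$ is nonincreasing under inclusion of chains.*

*Proof.* The case $k=0$ follows by joining chains. Let $k\ge1$, and take chains $A\subseteq I(x,w)$ and $A'\subseteq I(w,y)$. By induction,
$$g_k^{xy}(A\cup A')\ge g_k^{xy}(A\cup\{w\}\cup A')=g_k^{xw}(A)+a_w+g_k^{wy}(A').$$
Distinct pairs $(A,A')$ have distinct unions, and $p_k(A\cup A')=p_k(A)p_k(A')$. Restricting the sum in R1 to these unions proves the claim. ∎

**Lemma 2.** *Let $\mathcal A$ be a nonempty family of subsets of a finite set, closed under taking subsets. Let $g:\mathcal A\to\mathbb R$ be nonincreasing under inclusion. Let $Y_w\ge0$ be independent, with $\mathbb P(Y_w>t)=p_we^{-t}$ for $t\ge0$. Then*
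$$\mathbb E\max_{A\in\mathcal A}\Big(g(A)+\sum_{w\in A}Y_w\Big)\ \ge\ \log\sum_{A\in\mathcal A}e^{g(A)}\prod_{w\in A}p_w .$$

*Proof.* We use induction on the ground set. If $\mathcal A=\{\emptyset\}$, equality holds. Otherwise pick an element $w$ of some member. Write the sum on the right as $e^{b_0}+p_we^{b_1}$, separating the sets that omit $w$ from those that contain it. Deleting $w$ maps the second class injectively into the first and does not lower $g$. Hence $b_1\le b_0$.

After deleting $w$, both classes satisfy the hypotheses. By induction, the expected maximum given $Y_w$ is at least $\max\{b_0,b_1+Y_w\}$. Finally,
$$\mathbb E\max\{b_0,b_1+Y_w\}=b_0+p_we^{b_1-b_0}\ge\log(e^{b_0}+p_we^{b_1}).\qquad∎$$

***Lower Bound.*** Take mutually independent $Y_{w,k}\ge0$ with $\mathbb P(Y_{w,k}>t)=p_k(w)e^{-t/m_k}$ for $t\ge0$. The union bound gives $\max_kY_{w,k}\le_{st}M_w\xi_w$.

Let $L'_k(x,y)$ be the heaviest chain weight in $I(x,y)$ for the times $a_w+\max_{j\le k}Y_{w,j}$, with $L'_0=F_0$. We show that $\mathbb EL'_k\ge F_k$. Every chain $A=\{w_1\prec\dots\prec w_r\}$ in $I(x,y)$ satisfies
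$$L'_k(x,y)\ \ge\ \sum_{w\in A}Y_{w,k}+a(A)+\sum_{i=0}^rL'_{k-1}(w_i,w_{i+1}).$$
Condition on the variables $Y_{\cdot,k}$, which are independent of $L'_{k-1}$. By induction,
$$\mathbb E\big[L'_k(x,y)\mid Y_{\cdot,k}\big]\ \ge\ \max_A\Big(g_k^{xy}(A)+\sum_{w\in A}Y_{w,k}\Big).$$
By Lemma 1, we may divide by $m_k$ and apply Lemma 2. This gives $\mathbb EL'_k(x,y)\ge F_k(x,y)$. Hence $\mathbb ET\ge\mathbb EL'_K(\bot,\top)\ge F$.

***Upper Bound.*** Thin the delays, so that task $w$ has scale $m_k$ with probability $\varepsilon p_k(w)$. Let $L_k(x,y)$ be the heaviest chain weight in $I(x,y)$ when only the delays of scales $m_1,\dots,m_k$ are kept. Put $\theta_k=1/((1+\varepsilon)m_k)$. We prove by induction that
$$\mathbb Ee^{\theta_kL_k(x,y)}\le e^{F_k(x,y)/m_k}.\tag{4}$$
We first note that, for all pairs,
$$\mathbb Ee^{\theta_kL_{k-1}(x,y)}\le e^{F_{k-1}(x,y)/m_k}.\tag{5}$$
For $k=1$ this holds because $L_0=F_0\ge0$. For $k>1$ it follows from (4) at $k-1$ and Jensen's inequality with exponent $m_{k-1}/m_k<1$.

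Put $\zeta_w=e^{\xi_w/(1+\varepsilon)}-1$ if $w$ has scale $m_k$, and $\zeta_w=0$ otherwise. Then $\mathbb E\zeta_w=\varepsilon p_k(w)\cdot\varepsilon^{-1}=p_k(w)$. Let the chain $\pi$ attain $L_k(x,y)$, and let $\omega$ be its weight without the delays of scale $m_k$. Then
$$e^{\theta_kL_k(x,y)}=e^{\theta_k\omega}\prod_{w\in\pi}(1+\zeta_w)=\sum_{A\subseteq\pi}e^{\theta_k\omega}\prod_{w\in A}\zeta_w .$$
In a nonzero term, each $w\in A$ has scale $m_k$, so it contributes only $a_w$ to $\omega$. Hence $\omega\le a(A)+\sum_iL_{k-1}(w_i,w_{i+1})$. Extending the sum to all chains in $I(x,y)$ gives
$$e^{\theta_kL_k(x,y)}\le\sum_Ae^{a(A)/m_k}\prod_{w\in A}\zeta_w\prod_{i=0}^re^{\theta_kL_{k-1}(w_i,w_{i+1})}.$$
For fixed $A$, the sets $I(w_i,w_{i+1})$ are disjoint from one another and from $A$. All factors in a term are therefore independent. Taking expectations and using (5) gives exactly the sum in R1, which proves (4).

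At $k=K$, Jensen's inequality gives $\mathbb EL_K(\bot,\top)\le(1+\varepsilon)F$. The case $\varepsilon=1$ is $\mathbb ET\le2F$. ∎

### A.2 Proof of Theorem 2

We omit the index $w$. The right side of (3) is nonincreasing and upper semicontinuous in $m$, hence left-continuous. It is at most one and tends to zero as $m\to\infty$. It therefore defines a law, with any remaining mass at zero. Put $Z=M\xi$. For $t\ge0$ and $c>1$, we claim that
$$Q(t)\le\mathbb P(Z>t),\qquad\mathbb P(Z>ct)\le\frac{c}{c-1}Q(t).\tag{6}$$

By right-continuity we may take $t>0$. The convex function $\log Q$ has a supporting line at $t$. Its slope $-1/m$ is negative because $Q\to0$. For this $m$, the infimum in (3) is attained at $t$. Thus $\mathbb P(Z>t)\ge\mathbb P(M\ge m)e^{-t/m}=Q(t)$. For the second inequality, (3) gives
$$\mathbb P(Z>ct)=\int_0^\infty e^{-s}\,\mathbb P(M>ct/s)\,ds\le Q(t)\int_0^\infty e^{-s+s/c}\,ds .$$

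For (i), take $c=2$. Then $(Z/2)^{(1/2)}\le_{st}Y\le_{st}Z$, and the claim follows from (1) and Theorem 1.

For (ii), choose $t_0$ so that $Q((1+\varepsilon)t)\le\frac{\varepsilon}{1+\varepsilon}Q(t)$ for $t\ge t_0$. For such $t$, (6) yields
$$\mathbb P(Z>(1+\varepsilon)^2t)\le Q(t),\qquad Q((1+\varepsilon)t)\le\varepsilon\,\mathbb P(Z>t).$$
Hence $Z\le_{st}(1+\varepsilon)^2(Y+t_0)$ and $Y\le_{st}(1+\varepsilon)(Z^{(\varepsilon)}+t_0)$. Adding $t_0$ to every task adds at most $t_0H$ to $T$. The two claims now follow from the lower bound and the thinned upper bound of Theorem 1. ∎

### A.3 Proofs of the Corollaries

*Corollary 1.* We have $\lambda\le\mathbb ET_N/N$. Also, each task precedes all tasks that are at least $D$ steps later. Heaviest chains from windows of $N$ steps, separated by $D$ steps, can therefore be joined. This gives $\lambda\ge\mathbb ET_N/(N+D)$. Now apply Theorem 1. ∎

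*Corollary 2.* Assume first that there are finitely many scales. Call a matrix *invariant* if its entry at $((u,s),(v,t))$ is a function of $s$, $t$ and the final color $c(u,v)$, with the same function in both graphs.

The color determines the distance from $u$ to $v$, so the order relation and $F_0$ are invariant. Entrywise functions preserve invariance. Matrix products do too, because the coloring is stable. By R2, every $F_k$ is invariant on pairs of tasks.

Choose a vertex $v$ in each graph so that the colors $c(v,v)$ agree, and apply Theorem 1 to $I((v,1),(v,N))$. The expected heaviest chain weights in the two graphs are within a factor of two. This extends to general scales by monotone convergence. The interval contains all tasks of steps $D+1,\dots,N-D$, so dividing by $N$ and letting $N\to\infty$ proves the claim. ∎

### A.4 Proof of Theorem 3

Write $h=S+1$ and $\ell=\log\rho$. Let $X_1,X_2,\dots$ be independent copies of $X$, and put $\Sigma_\tau=X_1+\dots+X_\tau$. Lemma 3 gives a test for $\lambda\le\beta$, and Lemma 4 gives a test for $\lambda\ge\beta$. We then show that the two tests meet.

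**Lemma 3.** *Fix $\beta,\theta>0$, and cut the steps into blocks of length $b$, numbered from zero. Let $R_r$ be the maximum of $\sum_{t\in J}(X_t-\beta)$ over intervals $J$ that start in block $0$ and end in block $r$. Put $\Gamma=\sum_{r\ge0}\mathbb Ee^{\theta R_r}$ and*
$$\kappa=\rho e^{-\beta\theta S}+(n-1)e^{-\beta\theta S'}.$$
*If $2\Gamma\kappa<1$, then $\lambda\le\beta$.*

*Proof.* Since times are nonnegative, $T_N$ is attained by a directed path from step $1$ to step $N$. Such a path consists of runs on single workers. Between runs it hops, skipping $S$ steps for a neighbor hop or $S'$ steps for a global hop. Its *type* records the workers, the kinds of hop, and the blocks in which the runs start and end.

Fix a type, and consider the maximum weight of its paths. This maximum increases stochastically if each run reads its own independent copy of the task times. To see this, we split one task at a time, as in [22]. A path uses that task in at most one run. Given all other variables, the maximum thus has the form $\max\{c_0,\max_{i\ge1}c_i+X\}$. After splitting, it is $\max\{c_0,\max_{i\ge1}(c_i+X_i)\}$. Keeping only the index $i\ge1$ with the largest $c_i$ recovers the old law.

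So, for a fixed type, the maximum weight minus $\beta N$ is dominated by a sum of independent variables $R_{r_i}$, minus $\beta$ times the number of skipped steps. Given the last block of a run and the kind of hop, the next run has at most two possible first blocks. The hop matrix $e^{-\beta\theta S}A_G+e^{-\beta\theta S'}A_{K_n}$ has operator norm at most $\kappa$. Summing over types gives
$$\mathbb Ee^{\theta(T_N-\beta N)}\le n\Gamma\sum_{j\ge0}(2\Gamma\kappa)^j .$$
The right side is finite and does not depend on $N$. Jensen's inequality gives $\lambda\le\beta$. ∎

**Lemma 4.** *Let $\beta>\mu$, $0<\varepsilon<1/2$, $C>0$ and $c=(1+2\varepsilon)\beta h/\ell$. Suppose that for each $y\in[\varepsilon\ell,3\ell]$ there is an integer $\tau=\tau(y)\ge1$ with*
$$(\beta-\mu)\tau\le C\beta h,\qquad\mathbb P\big(\Sigma_\tau\ge\beta(\tau-1)+cy\big)\ge e^{-(1-\varepsilon)y}.\tag{7}$$
*If $\rho$ exceeds a threshold depending only on $\varepsilon$ and $C$, then $\lambda\ge\beta$.*

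*Proof.* Let $f>0$ be the Perron vector of $A_G$. For neighbors $u,v$, put $y_{uv}=\ell+\log f_u-\log f_v$. Then $\sum_{v\sim u}e^{-y_{uv}}=1$. These are the transition probabilities of Parry's walk [23].

We build a chain in rounds. Suppose that it ends at $(u,t)$ and that no later step has been examined. The *profit* of a round ending on worker $v$ is
$$(\text{weight added})-\beta\,(\text{steps advanced})+c(\log f_v-\log f_u).$$
For a hop, the last term equals $c(\ell-y_{uv})$.

If some neighbor has $y_{uv}\le\varepsilon\ell$, move to $(v,t+h)$. The profit is at least $-\beta h+c(1-\varepsilon)\ell=(\varepsilon-2\varepsilon^2)\beta h>0$.

Otherwise, call a neighbor $v$ a *candidate* if $y_{uv}\le3\ell$. Every degree is at most $\rho^2$, so the sum of $e^{-y_{uv}}$ over candidates is at least $1-1/\rho\ge1/2$. Test each candidate on its $\tau(y_{uv})$ tasks starting at step $t+h$, using the event in (7). These tests are independent. All of them fail with probability at most
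$$\exp\Big(-\sum_ve^{-(1-\varepsilon)y_{uv}}\Big)\le\exp(-\rho^{\varepsilon^2}/2).$$

If some test succeeds, append the shortest successful run, breaking ties by a fixed order. This advances $h+\tau-1$ steps, and the profit is at least $c\ell-\beta h=2\varepsilon\beta h$.

If all tests fail, stay on $u$ until the last tested step. The times on $u$ are independent of the tests. The conditional mean profit is therefore at least $-(1+C)\beta h$.

For large $\rho$, every round has nonnegative conditional mean profit. Each round has bounded length and ends at a stopping time, so later task times remain fresh. Stop at the end of the first round that reaches step $N$. The terms in $f$ telescope, and optional stopping gives $\mathbb ET_{N+O(1)}\ge\beta N-O(1)$, with constants independent of $N$. ∎

***Completing the Proof.*** We use two standard facts for variables with an exponential moment [24, Corollary 2.2.19 and Theorem 3.7.1]. Let $\Lambda^*$ be the Legendre transform of $\Lambda$.

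- *Cramér's theorem.* For fixed $s>\mu$, $\ \tau^{-1}\log\mathbb P(\Sigma_\tau\ge s\tau)\to-\Lambda^*(s)$.
- *Moderate deviations.* If $d/\sqrt\tau\to\infty$ and $d/\tau\to0$, then $\log\mathbb P(\Sigma_\tau-\mu\tau\ge d)\sim-d^2/(2\sigma^2\tau)$.

The function $\psi$ is continuous on $(0,\infty)$. It exceeds $\mu$, because $\Lambda(\theta)>\mu\theta$ for $\theta>0$. Passing to subsequences, we may assume that $z\to z_\infty\in[0,\infty]$ and that the same term always attains the maximum defining $z$.

For the upper bound at a given $\beta$, it suffices to find $\theta$ and $b$ with
$$\beta\theta\ge(1+\eta)z,\qquad\Gamma e^{\beta\theta}=O(1),\tag{8}$$
for some fixed $\eta>0$. Indeed, then $\Gamma\kappa=O(\rho^{-\eta}+(n-1)^{-\eta})\to0$, and Lemma 3 applies. Write $q=e^{\Lambda(\theta)-\beta\theta}$. If $b=1$ and $q<1$, then $\Gamma=q/(1-q)$.

For the lower bound, keep only the synchronization rule that attains the maximum. This cannot increase $\lambda$. The global rule is the neighbor rule on $K_n$, whose spectral radius is $n-1\ge\rho$. We may therefore assume that $z=\ell/h$, so that $c=(1+2\varepsilon)\beta/z$ in Lemma 4. The estimates below hold for every choice of $y\in[\varepsilon\ell,3\ell]$, hence uniformly. Note that $y\to\infty$ and $cy\le6\beta h$.

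*Case 1: $0<z_\infty<\infty$.* Fix $\beta>\psi(z_\infty)$. Choose $\theta<\vartheta(z_\infty)$ with $\beta\theta>z_\infty\ge\Lambda(\theta)$. Then (8) holds with $b=1$.

Now fix $\beta\in(\mu,\psi(z_\infty))$. Then $\Lambda(z_\infty/\beta)>z_\infty$. By Legendre duality, some $s$ satisfies $\Lambda^*(s)<z_\infty(s-\beta)/\beta$. Necessarily $s>\beta$. Take $\tau=\lceil cy/(s-\beta)\rceil=O(h)$. By Cramér's theorem,
$$-\frac1y\log\mathbb P(\Sigma_\tau\ge s\tau)\ \to\ (1+2\varepsilon)\frac{\beta\Lambda^*(s)}{z_\infty(s-\beta)}.$$
The limit is below $1-\varepsilon$ for small $\varepsilon$. Since $s\tau\ge\beta\tau+cy$, condition (7) holds. Thus $\lambda\to\psi(z_\infty)$.

*Case 2: $z\to0$.* The expansion $\Lambda(\theta)=\mu\theta+\sigma^2\theta^2/2+O(\theta^3)$ gives $\psi(z)-\mu\sim\sigma^2z/(2\mu)$. Fix a small $\eta>0$.

For the upper bound, take
$$\beta=\mu+(1+3\eta)\frac{\sigma^2z}{2\mu},\qquad\theta=\frac{(1+\eta)z}{\mu},\qquad b=\lceil\theta^{-2}\rceil.$$
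Then $\beta\theta\ge(1+\eta)z$ and $q^b\to e^{-\eta\sigma^2/(1+\eta)}<1$. Each end block of a run contributes at most a copy of $V=2\max_{t\le b}|\Sigma_t-\mu t|$ to $R_r$. Doob's $L^2$ inequality gives
$$\mathbb Ee^{\theta V}\le4\,\mathbb Ee^{2\theta|\Sigma_b-\mu b|}=O(1).$$
Hence $\mathbb Ee^{\theta R_r}=O(q^{b(r-1)_+})$ and $\Gamma=O(1)$, which proves (8).

For the lower bound, take $\beta=\mu+\delta$ with $\delta=(1-\eta)\sigma^2z/(2\mu)$, and $\tau=\lceil cy/\delta\rceil$. Then $\delta\tau\le7\beta h$. The event $\Sigma_\tau-\mu\tau\ge2\delta\tau$ implies the event in (7). By moderate deviations, minus the logarithm of its probability is asymptotic to
$$2\delta^2\tau/\sigma^2\sim(1-\eta)(1+2\varepsilon)y .$$
So (7) holds for small $\varepsilon$. Now let $\eta\to0$.

*Case 3: $z\to\infty$.* Here the second assumption of the theorem holds, so $\vartheta(z)\to\theta_0$ and $\psi(z)-\mu\sim z/\theta_0$.

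For fixed $\theta\in(0,\theta_0)$, take $\beta=(1+\eta)z/\theta$ and $b=1$. Then $q\to0$, and $\Gamma e^{\beta\theta}=e^{\Lambda(\theta)}/(1-q)$ is bounded. So (8) holds.

For the lower bound, take $\beta=(1-\eta)z/\theta_0$ and $\tau=1$. Then $-\log\mathbb P(X\ge cy)\sim(1-\eta)(1+2\varepsilon)y$, so (7) holds for small $\varepsilon$. Letting $\eta\to0$ and $\theta\to\theta_0$ completes the proof. ∎

### A.5 Proof of Proposition 1

Let $h=S+1$ and $Y=\Sigma_h$. Write $\lambda_0[Y]$ for the time per step with staleness zero and task law $Y$.

Cut the steps into blocks of length $h$. A directed path meets exactly one worker in each block it spans, and the workers in consecutive blocks are equal or adjacent. Conversely, along any such sequence of workers, a chain can collect every second block in full. Hence
$$\lambda_0[Y]/(2h)\le\lambda_S\le\lambda_0[Y]/h.\tag{9}$$

For $t\ge1$, considering the largest summand gives $\mathbb P(Y>h^{1/\alpha}t)\ge t^{-\alpha}/2$. Thus $Y\ge_{st}h^{1/\alpha}X^{(1/2)}$. By (1) and (9), $\lambda_S\ge h^{1/\alpha-1}\lambda_0/4$. Also $\lambda_S\ge\mu\ge1$.

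For the upper bound, let $s\ge2h\mu$ and fix $\gamma\in(1,\min\{\alpha,2\})$. Rosenthal's inequality states that, for independent centered variables $U_i$ and $r\ge2$,
$$\mathbb E\Big|\sum_iU_i\Big|^r\le C_r\Big[\Big(\sum_i\mathbb EU_i^2\Big)^{r/2}+\sum_i\mathbb E|U_i|^r\Big].$$
Apply it with $r>\alpha$ to the centered versions of $X_i\mathbf 1\{X_i\le s\}$. Markov's inequality then gives
$$\mathbb P(Y>s)\le hs^{-\alpha}+C\big[(hs^{-\gamma})^{r/2}+hs^{-\alpha}\big].$$
Since $h\le s$, a large fixed $r$ makes the right side at most $C'hs^{-\alpha}$. Therefore $Y\le_{st}2h\mu+(C'h)^{1/\alpha}X$. By (9), $\lambda_S\le2\mu+(C')^{1/\alpha}h^{1/\alpha-1}\lambda_0$. ∎
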